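# Optimality and Robustness to Better Predictions for Multiplicative-Noise Systems with Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictor feedback for a discrete-time system with input delay and multiplicative noise applies a constant gain to the conditional mean of the state. We ask which gains preserve mean-square stability when this predictor is replaced by any nonanticipating estimate whose error second-moment matrix is no larger at each step. They are exactly the Riccati-ZXL gains of positive definite quadratic weights, with a cross term allowed. The property is decided by one linear matrix inequality whose size does not depend on the delay. For almost every stabilizable single-input plant, the optimal loops share a decay rate that is uniform over all weights, while an open set of stabilizing gains loses stability under a constant linear sensor at least as accurate as the predictor. Standard policy iteration can produce arbitrarily many consecutive gains that are unstable with the exact state. We modify its update so that, given a stabilizing initial gain, a positive definite weight and exact policy evaluation, every new gain is robust and convergence is quadratic.

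## I. Introduction

Linear quadratic regulation (LQR) of the system

$$x_{k+1}=(A+w_k\bar A)x_k+(B+w_k\bar B)u_{k-d}\tag{1}$$

was solved by Zhang, Li, Xu and Fu [2]. The optimal controller multiplies a $d$-step prediction of the state by a constant gain. Wang, Zhao, Zhang, Xu and Li [1] described all stabilizing gains of this form by Lyapunov-type equations, and built on them a policy iteration and a learning algorithm.

These results certify a gain together with one particular predictor. In applications, $d$ is often a worst-case figure that includes sensing and transmission, and the controller may receive an early packet or a reading from an auxiliary sensor. It is tempting to feed the more accurate estimate into the gain that has already been certified. For which gains is this safe?

To our knowledge, this question has not been considered. The exact mean-square criteria in [1]–[5] concern loops whose information pattern or channel statistics are specified. For deterministic plants, predictor feedback has an inverse optimal redesign [6] and sufficient robustness conditions [6], [7]. Inverse LQ problems with multiplicative noise have recently been studied without delay [8], [9]. The link between optimality and robustness goes back to Kalman [10], but his condition disappears once the cost may contain a cross term, since every stabilizing gain is then optimal [11].

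The situation is different when delay and noise occur together. For a weight $W=\begin{bmatrix}Q&S\\S'&R\end{bmatrix}$, the Riccati-ZXL equations read

$$Z=A'ZA+\bar A'X\bar A+Q-M'\Upsilon^{-1}M,\tag{2}$$

$$X=Z+\sum_{i=0}^{d-1}(A^i)'M'\Upsilon^{-1}MA^i,\tag{3}$$

with

$$\Upsilon=R+B'ZB+\bar B'X\bar B,\qquad M=S'+B'ZA+\bar B'X\bar A,\tag{4}$$

and the gain is $K=\Upsilon^{-1}M$. Our starting point is that the sum in (3) is the Lagrange multiplier term of the constraint "the estimate is no worse than the predictor".

The paper makes three contributions. First, a gain tolerates every estimate satisfying this constraint if and only if it arises from (2)–(4) for some $W>0$ (Theorem 1). The same test gives the exact worst-case growth rate. Second, for almost every stabilizable single-input plant, these gains stay a positive distance from the boundary of the stabilizing set (Theorem 2). Third, the iteration of [1] can remain outside this class for any prescribed number of steps (Proposition 1). For $W>0$, a different update based on the same evaluated quantities enters the class in one step and stays there (Theorem 3).

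Section II develops the robustness condition, Section III treats the iterations, Section IV works out an example, and Section V concludes.

*Notation.* A prime denotes transposition and $\rho(\cdot)$ the spectral radius. Symmetric matrices are ordered by positive semidefiniteness, $\langle U,V\rangle=\operatorname{tr}(UV)$, and $\|z\|_H^2=z'Hz$. The pseudoinverse is $U^+$. For a matrix $H$ of order $n+m$, the diagonal blocks are $H_{xx}$ and $H_{uu}$. We put

$$G=[A\ \ B],\qquad \bar G=[\bar A\ \ \bar B],\qquad T_K=\begin{bmatrix}I\\-K\end{bmatrix},\qquad C_K=[K\ \ I].$$

## II. Problem Statement and Robustness Conditions

### A. Problem Statement

In (1), $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $d\ge1$. Let $\{\mathcal F_k\}$ be a filtration with $\mathcal F_k=\mathcal F_{-1}$ for $k<0$. The scalar $w_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$, with mean zero and variance one. The filtration may also carry sensor noise, and $\mathcal F_{-1}$ carries a uniform random variable.

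Write $z_k=[x_k'\ \ u_{k-d}']'$ and $\Sigma_k=\mathsf E[z_kz_k']$. A trajectory is *nonanticipating* if every $z_k$ is square integrable and $\mathcal F_{k-1}$-measurable. It is *admissible* if, in addition, $u_{k-d}$ is $\mathcal F_{k-d-1}$-measurable. Every nonanticipating trajectory satisfies

$$(\Sigma_{k+1})_{xx}=\mathcal M(\Sigma_k),\qquad \mathcal M(\Sigma):=G\Sigma G'+\bar G\Sigma\bar G'.\tag{5}$$

For $k\ge d$, the predictor is

$$\hat x_k=A^dx_{k-d}+\sum_{i=1}^dA^{i-1}Bu_{k-i-d}.\tag{6}$$

Its error $\tilde x_k=x_k-\hat x_k=\sum_{i=1}^dA^{i-1}w_{k-i}\bar Gz_{k-i}$ is a sum of orthogonal terms, so

$$\mathsf E[\tilde x_k\tilde x_k']=\sum_{i=1}^dA^{i-1}\bar G\Sigma_{k-i}\bar G'(A^{i-1})'.\tag{7}$$

On admissible trajectories, $\hat x_k=\mathsf E[x_k\mid\mathcal F_{k-d-1}]$. The performance index is

$$J_W=\sum_{k\ge0}\langle W,\Sigma_k\rangle.\tag{8}$$

We write $J_W(K)$ for its value in the *predictor loop* $u_{k-d}=-K\hat x_k$, $k\ge d$, with given $\mathcal F_{-1}$-measurable initial data $x_0,u_{-d},\dots,u_{-1}$.

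**Definition 1.** A gain $K$ is *stabilizing* if $\mathsf E|x_k|^2\to0$ in the predictor loop for all initial data. The set of such gains is $\mathcal S_d$.

In the predictor loop, the second moment of $(x_k,u_{k-d},\dots,u_{k-1})$ obeys a linear recursion with coefficients polynomial in $K$. Let $r(K)$ be its spectral radius. Since $\mathsf E|\hat x_k|^2\le\mathsf E|x_k|^2$, we have $\mathcal S_d=\{K:r(K)<1\}$, which is an open set.

**Definition 2.** An *improved loop* with gain $K$ is a nonanticipating trajectory, together with square-integrable $\mathcal F_{k-1}$-measurable estimates $y_k$, such that for every $k\ge d$

$$u_{k-d}=-Ky_k,\qquad \mathsf E[(x_k-y_k)(x_k-y_k)']\le\mathsf E[\tilde x_k\tilde x_k'].\tag{9}$$

The gain is *robust* if $\mathsf E|x_k|^2\to0$ in every improved loop.

Both sides of (9) refer to the same trajectory: the predictor runs alongside $y_k$ and does not estimate any linear function of the state better. The predictor loop is itself an improved loop, so robust gains are stabilizing. Our problem is to determine the robust gains.

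### B. Stabilizing Gains and Optimal Gains

The Lyapunov-type equations of [1], written with a cross term and with the index running up to $d$, are

$$P^{i-1}=A'P^iA+\bar A'P^0\bar A+Q,\qquad i=1,\dots,d,\tag{10}$$

$$P^d=(A-BK)'P^d(A-BK)+T_K'(W+\bar G'P^0\bar G)T_K.\tag{11}$$

Superscripts on $P$ are indices. Put $\Psi_t=\begin{bmatrix}A^t\\0\end{bmatrix}$ for $0\le t<d$ and $\Psi_t=T_K(A-BK)^{t-d}A^d$ for $t\ge d$. When $A-BK$ is Schur, define the order-preserving linear maps

$$\Phi_K(H)=\sum_{t\ge0}\Psi_t'H\Psi_t,\qquad \mathcal N_K(X)=\Phi_K(\bar G'X\bar G).$$

Eliminating $P^1,\dots,P^d$ reduces (10)–(11) to an equation for $X=P^0$:

$$X=\Phi_K(W+\bar G'X\bar G).\tag{12}$$

The following is the stability criterion of [1] in the form that we need. A short proof is included.

**Lemma 1.** *$K\in\mathcal S_d$ if and only if $A-BK$ is Schur and $\rho(\mathcal N_K)<1$. In that case, for $W>0$, equation (12) has a unique solution $X(K)\ge0$, and*

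$$J_W(K)=\sum_{k\ge0}\mathsf E\|z_k^0\|_H^2,\qquad H=W+\bar G'X(K)\bar G,\tag{13}$$

*where $z^0_k$ is the trajectory of the predictor loop with the same initial data and $w\equiv0$.*

*Proof.* Superposition gives $z_k=z_k^0+\sum_{j<k}\Psi_{k-1-j}w_j\bar Gz_j$. The terms are orthogonal, so

$$\Sigma_k=\mathsf E[z_k^0(z_k^0)']+\sum_{j<k}\Psi_{k-1-j}\bar G\Sigma_j\bar G'\Psi_{k-1-j}'.\tag{14}$$

Let $K\in\mathcal S_d$. For deterministic $x_0$ and initial inputs $u_{k-d}=-K(A-BK)^kx_0$, $k<d$, we have $\mathsf Ex_k=(A-BK)^kx_0$. Hence $A-BK$ is Schur. Next take zero initial inputs and $\mathsf E[x_0x_0']=I$, so that $z_k^0=\Psi_kx_0$. Summing (14) shows that $Y=I+\sum_k\bar G\Sigma_k\bar G'$ satisfies $Y=I+\mathcal N_K^*(Y)$, where the star denotes the adjoint. As $Y>0$, this gives $\rho(\mathcal N_K)<1$.

Conversely, assume the two spectral conditions. Then $X(K)=\sum_l\mathcal N_K^l(\Phi_K(W))$ is the unique solution of (12). Pair (14) with $H$, sum over $k\le N$, and use $\Phi_K(H)=X(K)$. This yields

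$$\sum_{k\le N}\langle H,\Sigma_k\rangle\le\sum_{k\ge0}\mathsf E\|z_k^0\|_H^2+\sum_{j\le N}\langle H-W,\Sigma_j\rangle.$$

Thus $J_W(K)<\infty$ and $K\in\mathcal S_d$. For $N=\infty$ the inequality is an equality, which is (13). ∎

**Definition 3.** $K$ is an *optimal gain for* $W>0$ if (2)–(4) have a solution with $Z\ge0$, $\Upsilon>0$ and $K=\Upsilon^{-1}M$. The set of gains that are optimal for some $W>0$ is $\mathcal O_d$.

Lemma 3 and Remark 1 justify this name. For fixed $K$, consider the linear map

$$\mathcal W_K(Z,\Upsilon)=\operatorname{diag}\{Z,0\}+C_K'\Upsilon C_K-G'ZG-\bar G'\Big(Z+\sum_{i=0}^{d-1}(A^i)'K'\Upsilon KA^i\Big)\bar G.\tag{15}$$

Comparing blocks shows that, for $\Upsilon>0$, equations (2)–(4) with $M=\Upsilon K$ say exactly that $W=\mathcal W_K(Z,\Upsilon)$. Moreover, if $Z,\Upsilon\ge0$ and $W=\mathcal W_K(Z,\Upsilon)>0$, then the lower right block gives $\Upsilon\ge R>0$. Therefore $K\in\mathcal O_d$ if and only if the linear matrix inequality (LMI)

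$$Z\ge0,\qquad\Upsilon\ge0,\qquad\mathcal W_K(Z,\Upsilon)>0\tag{16}$$

is feasible. Writing an inverse LQ problem as an LMI is a standard device [12]. Our task is to relate (16) to Definition 2.

### C. Sufficient Robustness Condition

**Lemma 2.** *Let $Z,\Upsilon\ge0$, $W=\mathcal W_K(Z,\Upsilon)$ and $\Lambda_i=\bar G'(A^{i-1})'K'\Upsilon KA^{i-1}\bar G$. On any nonanticipating trajectory, and for $k\ge d$, the nonnegative quantity*

$$V_k=\mathsf E\|x_k\|_Z^2+\sum_{i=1}^d\sum_{j=1}^i\langle\Lambda_i,\Sigma_{k-j}\rangle$$

*satisfies*

$$V_k-V_{k+1}=\langle W,\Sigma_k\rangle+\mathsf E\|K\tilde x_k\|_\Upsilon^2-\mathsf E\|u_{k-d}+Kx_k\|_\Upsilon^2.\tag{17}$$

*Proof.* By (5) and (15),

$$\langle W,\Sigma_k\rangle=\mathsf E\|x_k\|_Z^2-\mathsf E\|x_{k+1}\|_Z^2+\mathsf E\|u_{k-d}+Kx_k\|_\Upsilon^2-\sum_{i=1}^d\langle\Lambda_i,\Sigma_k\rangle.$$

The double sums in $V_k-V_{k+1}$ telescope to $\sum_i\langle\Lambda_i,\Sigma_{k-i}-\Sigma_k\rangle$. Finally, $\sum_i\langle\Lambda_i,\Sigma_{k-i}\rangle=\mathsf E\|K\tilde x_k\|^2_\Upsilon$ by (7). ∎

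This is the completion of squares of [2], extended to inputs that use more information than the delay permits.

**Lemma 3.** *Let $K$ be an optimal gain for $W>0$.*

1. *There is $\theta<1$ such that $\mathsf E|z_k|^2=O(\theta^k)$ in every improved loop.*
2. *For given $\mathcal F_{-1}$-measurable initial data, $J_W(K)$ is both the minimum of $J_W$ over admissible trajectories and the maximum of $J_W$ over improved loops with gain $K$.*

*Proof.* In an improved loop, $u_{k-d}+Kx_k=K(x_k-y_k)$. Hence (9) and (17) give

$$\langle W,\Sigma_k\rangle\le V_k-V_{k+1},\qquad k\ge d.\tag{18}$$

By (5), $V_{k+d}$ is a fixed linear function of $\Sigma_k,\dots,\Sigma_{k+d-1}$. Since $W>0$, there is a constant $c$, independent of the loop, such that

$$V_{k+d}\le c\sum_{j=k}^{k+d-1}\langle W,\Sigma_j\rangle\le c\,(V_k-V_{k+d}).$$

So $V_{k+d}\le\frac{c}{1+c}V_k$. Together with (18), this proves 1).

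Let $J^*=\sum_{k<d}\langle W,\Sigma_k\rangle+V_d$, which depends only on the initial data. Summing (18) gives $J_W\le J^*$ in every improved loop. On an admissible trajectory, $u_{k-d}+K\hat x_k$ is $\mathcal F_{k-d-1}$-measurable and hence orthogonal to $K\tilde x_k$. If the cost is finite, then $V_k\to0$, and (17) gives

$$J_W=J^*+\sum_{k\ge d}\mathsf E\|u_{k-d}+K\hat x_k\|_\Upsilon^2.\tag{19}$$

The predictor loop is both admissible and improved, so 2) follows. ∎

**Remark 1.** Theorem 3 will show that every $W>0$ has exactly one optimal gain when $\mathcal S_d\neq\emptyset$. If $\operatorname{rank}G=n$, then $\hat x_d$ ranges over $\mathbb R^n$ as the initial data vary. By (19), no other predictor gain then minimizes $J_W$ for all initial data.

### D. Necessary Robustness Condition

Call $\Sigma\ge0$ *stationary* if $\mathcal M(\Sigma)=\Sigma_{xx}$. Let $\mathcal Z$ be the range of such a matrix and $\mathcal X$ the projection of $\mathcal Z$ onto the state coordinates. Then

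$$\mathcal X=\operatorname{range}\Sigma_{xx}=G\mathcal Z+\bar G\mathcal Z.\tag{20}$$

If $\dim\mathcal Z=\dim\mathcal X$, then $\mathcal Z$ is a graph over $\mathcal X$, and $\Sigma=T_F\Sigma_{xx}T_F'$ for some gain $F$.

The next proof uses a separation argument of the kind familiar from the Kalman–Yakubovich–Popov lemma [13], and Pataki's dimension count [14].

**Lemma 4.** *If (16) is infeasible, there is an improved loop with $\inf_k\mathsf E|x_k|^2>0$ in which $y_k=Lx_k$ and $u_{k-d}=-Ky_k$ for all $k\ge0$. The matrix $L$ is drawn once from a finite set, jointly with $x_0$. If $m=1$, it can be taken deterministic.*

*Proof.* Let $\mathcal L(Y)=\mathcal M(T_KYT_K')$ be the second-moment map of the loop with the exact state. It preserves the semidefinite cone, so $\mathcal L(Y)=\rho(\mathcal L)Y$ for some nonzero $Y\ge0$, by the Perron–Frobenius theorem for cones [15]. If $\rho(\mathcal L)\ge1$, take $L=I$ and $\mathsf E[x_0x_0']=Y$. From now on assume $\rho(\mathcal L)<1$.

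*Step 1: separation.* The convex cone $\{\mathcal W_K(Z,\Upsilon):Z,\Upsilon\ge0\}$ does not meet the open cone of positive definite matrices. Hence there is a nonzero $\Sigma\ge0$ with $\langle\mathcal W_K(Z,\Upsilon),\Sigma\rangle\le0$ for all $Z,\Upsilon\ge0$. Put $\mathcal D(\Sigma)=\sum_{i=0}^{d-1}A^i\bar G\Sigma\bar G'(A^i)'$. Since

$$\langle\mathcal W_K(Z,\Upsilon),\Sigma\rangle=\langle Z,\Sigma_{xx}-\mathcal M(\Sigma)\rangle+\langle\Upsilon,C_K\Sigma C_K'-K\mathcal D(\Sigma)K'\rangle,$$

we obtain $\Sigma_{xx}\le\mathcal M(\Sigma)$ and

$$C_K\Sigma C_K'\le K\mathcal D(\Sigma)K'.\tag{21}$$

*Step 2: stationarity.* The equation $Y-\mathcal L(Y)=\mathcal M(\Sigma)-\Sigma_{xx}$ has a solution $Y\ge0$. Replace $\Sigma$ by $\Sigma+T_KYT_K'$, which is stationary. The left side of (21) is unchanged because $C_KT_K=0$, and the right side does not decrease.

*Step 3: reduction to linear feedback.* Stationary matrices form a closed pointed convex cone. Thus $\Sigma=\sum_{j=1}^p\Sigma^{(j)}$, where each $\Sigma^{(j)}$ spans an extreme ray. Fix $j$, and let the associated spaces $\mathcal Z$ and $\mathcal X$ have dimensions $q$ and $s\le q$.

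By (20), the map $\Delta\mapsto\mathcal M(\Delta)-\Delta_{xx}$ sends symmetric matrices with range in $\mathcal Z$ to symmetric matrices with range in $\mathcal X$. If $\Delta$ lies in its kernel, then $\Sigma^{(j)}\pm\varepsilon\Delta$ are stationary for small $\varepsilon$. By extremality the kernel is one-dimensional, so

$$q(q+1)/2\le s(s+1)/2+1.$$

It follows that $q=s$ or $s=0$.

A term with $s=0$ has $\bar G\mathcal Z=0$. It contributes zero to the right side of (21), and the nonzero matrix $\Sigma^{(j)}_{uu}\ge0$ to the left side. Hence not all terms are of this kind, and deleting those that are preserves (21). Each remaining term has the form $T_{F_j}Y_jT_{F_j}'$ with $Y_j\ge0$ nonzero. If $m=1$, then (21) is one scalar linear inequality, so some single term satisfies it, and we keep only that term. Let $\Sigma$ now denote the sum of the terms kept, and $p$ their number.

*Step 4: the sensor.* Put

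$$D=\mathcal D(\Sigma),\qquad\Pi=DK'(KDK')^+,\qquad L_j=I-\Pi(K-F_j).$$

Inequality (21) reads $\sum_j(K-F_j)Y_j(K-F_j)'\le KDK'$. So the range of $(K-F_j)Y_j$ lies in the range of $KDK'$, on which $K\Pi$ is the identity. Consequently $KL_jx=F_jx$ for $x\in\operatorname{range}Y_j$.

Choose an index $\nu\in\{1,\dots,p\}$ and a state $x_0$, both $\mathcal F_{-1}$-measurable, with $\mathsf E[1_{\{\nu=j\}}x_0x_0']=Y_j$. Set $L=L_\nu$. Suppose that $\mathsf E[1_{\{\nu=j\}}x_kx_k']=Y_j$. Then $x_k\in\operatorname{range}Y_j$ almost surely on $\{\nu=j\}$, so $u_{k-d}=-F_jx_k$ there. Stationarity of $\Sigma^{(j)}$ gives the same moment at time $k+1$. By induction, $\Sigma_k=\Sigma$ for all $k$, and $\mathsf E|x_k|^2$ is a positive constant.

Finally, (7) gives $\mathsf E[\tilde x_k\tilde x_k']=D$, while

$$\mathsf E[(x_k-y_k)(x_k-y_k)']=\Pi C_K\Sigma C_K'\Pi'\le DK'(KDK')^+KD\le D.$$

The last inequality holds because $D^{1/2}K'(KDK')^+KD^{1/2}$ is an orthogonal projection. Thus (9) is satisfied. ∎

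### E. The Relation between Optimality and Robustness

**Theorem 1.** *For any plant (1) and any gain $K$, the following are equivalent.*

1. *$K$ is optimal for some weight $W>0$, possibly with a cross term.*
2. *The LMI (16) is feasible.*
3. *$K$ is robust.*
4. *$\mathsf E|x_k|^2\to0$ in every improved loop with a linear sensor $y_k=Lx_k$, where $L$ is a constant matrix if $m=1$, and is $\mathcal F_{-1}$-measurable with finitely many values if $m>1$.*

*Proof.* The equivalence of 1) and 2) was shown in Section II-B. Lemma 3 gives 1)⇒3), the implication 3)⇒4) is immediate, and Lemma 4 gives 4)⇒2). ∎

Let $\lambda(K)$ be the infimum of all $\lambda>0$ such that $\lambda^{-k}\mathsf E|x_k|^2\to0$ in every improved loop.

**Corollary 1.** *For $\lambda>0$, we have $\lambda>\lambda(K)$ if and only if (16) is feasible for the plant $\lambda^{-1/2}(A,B,\bar A,\bar B)$. If $\lambda(K)>0$, a linear sensor as in Theorem 1 gives an improved loop with $\mathsf E|x_k|^2\ge c\,\lambda(K)^k$ for some $c>0$.*

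*Proof.* Multiplying $z_k$ and $y_k$ by $\lambda^{-k/2}$ maps trajectories of (1) bijectively onto those of the scaled plant. It multiplies $\tilde x_k$ by the same factor, and so preserves (9). Feasibility gives $\lambda(K)<\lambda$ by Lemma 3, and infeasibility gives $\lambda(K)\ge\lambda$ by Lemma 4. For large $\lambda$, the pair $Z=I$, $\Upsilon=I$ is feasible, so $\lambda(K)$ is finite. The last claim is Lemma 4 at $\lambda=\lambda(K)$. ∎

**Corollary 2.** *We have $\mathcal O_{d+1}\subset\mathcal O_d$. Let $K$ be optimal for $W>0$ at delay $d$, and let $d_k\in\{0,\dots,d\}$ be any $\mathcal F_{-1}$-measurable sequence. Applying $K$ to the $d_k$-step predictor at each time $k\ge d$ gives exponential mean-square stability and a cost of at most $J_W(K)$.*

*Proof.* For fixed $Z,\Upsilon\ge0$, the matrix (15) is nonincreasing in $d$. This proves the inclusion. The error of the $d_k$-step predictor is $\sum_{i=1}^d1_{\{d_k\ge i\}}A^{i-1}w_{k-i}\bar Gz_{k-i}$. Its terms are orthogonal, so (9) holds and Lemma 3 applies. ∎

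**Remark 2.** The weights in [1], [2] have $S=0$, $R>0$ and $Q\ge0$, with $(A,\bar A\,|\,Q^{1/2})$ exactly observable. The gain given by a solution of (2)–(4) with $Z\ge0$ and $\Upsilon>0$ for such a weight also belongs to $\mathcal O_d$. Indeed, (18) still holds, so $\mathsf E|u_k|^2\to0$ and $\mathsf E\|x_k\|_Q^2\to0$ in every improved loop. Exact observability bounds $\mathsf E|x_k|^2$ by a constant times the output energy, over a fixed horizon, of the unforced solution starting at $x_k$. On that horizon the unforced solution differs from the actual one by $o(1)$ in mean square. Hence the gain is robust.

**Remark 3.** Suppose that $\bar G=0$, or formally that $d=0$. Then $\Upsilon$ enters (15) only through $C_K'\Upsilon C_K$. Any stabilizing $K$ satisfies (16), with a closed-loop Lyapunov matrix $Z$ and a large multiple of $I$ as $\Upsilon$. This recovers the observation of [11], and shows that both delay and noise are needed for a gap between $\mathcal O_d$ and $\mathcal S_d$.

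With a single input, such a gap is the rule. Call a single-input plant *regular* if $(A,B)$ is controllable and there are no row vector $F$ and nonzero $Y\ge0$ with

$$\mathcal M(T_FYT_F')=Y,\qquad F(\bar A-\bar BF)Y=0.\tag{22}$$

This condition does not involve $d$.

**Theorem 2.** *Let $m=1$.*

1. *Lebesgue-almost every plant $(A,B,\bar A,\bar B)$ is regular.*
2. *If the plant is regular, $d\ge1$ and $\mathcal S_d\ne\emptyset$, then the closure of $\mathcal O_d$ is a compact subset of $\mathcal S_d$. In particular, $\sup_{K\in\mathcal O_d}r(K)<1$, and $\mathcal S_d$ contains a nonempty open set of gains that are not robust.*

*Proof.* 1) Uncontrollable pairs form a null set. Suppose that (22) holds. Let $\mathcal X=\operatorname{range}Y$, $s=\dim\mathcal X\ge1$ and $f=F|_{\mathcal X}$. Put $\epsilon=1$ if $f\ne0$, and $\epsilon=0$ otherwise. By (20) and (22), $G$ maps the $s$-dimensional space $T_F\mathcal X$ into $\mathcal X$, and $\bar G$ maps it into $\ker f$. For fixed $(\mathcal X,f)$, these conditions define a linear space of plants of codimension $2s(n-s)+\epsilon s$.

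Let $U$ and $\bar U$ be the restrictions of $A-BF$ and $\bar A-\bar BF$ to $\mathcal X$. Equation (22) also forces $\det(I-U\otimes U-\bar U\otimes\bar U)=0$. This polynomial equals $1$ at the zero plant, so it adds one to the codimension. The pairs $(\mathcal X,f)$ with given $s$ and $\epsilon$ form a semialgebraic family of dimension $s(n-s)+\epsilon s$. The plants in question therefore lie in finitely many semialgebraic sets, of codimension at least $s(n-s)+1\ge1$.

2) Take initial data with identity second moment, and let $\Gamma(K)=\sum_{k\ge d}\Sigma_k$ in the predictor loop. This sum is finite exactly when $K\in\mathcal S_d$. We claim that $\operatorname{tr}\Gamma$ is bounded on $\mathcal O_d$.

If not, there are gains $K_l$, optimal for weights $W_l$ of trace one, with $\operatorname{tr}\Gamma(K_l)\to\infty$. Along a subsequence, $W_l\to W$ and $\Gamma(K_l)/\operatorname{tr}\Gamma(K_l)\to\Sigma$, where $W$ and $\Sigma$ are nonzero and positive semidefinite. For a fixed stabilizing gain $K^\circ$, Lemma 3 gives

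$$\langle W_l,\Gamma(K_l)\rangle\le\langle W_l,\Gamma(K^\circ)\rangle\le\operatorname{tr}\Gamma(K^\circ).$$

Thus $\langle W,\Sigma\rangle=0$, and $\Sigma$ is singular.

Summing (5) gives $\Gamma_{xx}=\mathcal M(\Gamma)+\mathcal M(\Sigma_{d-1})$. The last term does not depend on the gain, so $\Sigma$ is stationary. For $k\ge d$, orthogonality of $\hat x_k$ and $\tilde x_k$, together with (7), gives $\Sigma_k\ge\operatorname{diag}\{\bar G\Sigma_{k-1}\bar G',0\}$. Hence $\Sigma\ge\operatorname{diag}\{\bar G\Sigma\bar G',0\}$. The range $\mathcal Z$ of $\Sigma$ is therefore a proper subspace of $\mathbb R^{n+1}$ that satisfies (20) and

$$\bar G\mathcal Z\times\{0\}\subset\mathcal Z.\tag{23}$$

If $\mathcal Z$ contains the input axis, then $\mathcal Z=\mathcal X\times\mathbb R$. By (20), $\mathcal X$ is a proper $A$-invariant subspace containing $B$, which contradicts controllability. Otherwise $\mathcal Z$ is a graph and $\Sigma=T_FYT_F'$ with $Y\ne0$. Then (23) gives $F\bar G\mathcal Z=0$, so (22) holds, which contradicts regularity. The claim follows.

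The partial sums of $\Gamma$ are continuous in $K$. The bound therefore extends to the closure of $\mathcal O_d$, which consequently lies in $\mathcal S_d$. For a controllable single-input pair, $K$ is an affine function of the coefficients of the characteristic polynomial of $A-BK$. By Lemma 1, $\mathcal S_d$ is then bounded, and the closure of $\mathcal O_d$ is compact. The last two assertions follow because $r$ is continuous and a nonempty open subset of $\mathbb R^n$ is not compact. ∎

## III. Iterative Robust Control Design

### A. Model-Based Algorithm

Given a stabilizing $K_j$, the iteration of [1, Theorem 1], a counterpart of Hewer's method [16], solves (10)–(11) for $P_j^0,\dots,P_j^d$ and forms

$$\hat\Upsilon_j=R+B'P_j^dB+\bar B'P_j^0\bar B,\qquad \hat M_j=S'+B'P_j^dA+\bar B'P_j^0\bar A.\tag{24}$$

It then sets $K_{j+1}=\hat\Upsilon_j^{-1}\hat M_j$. These gains are stabilizing, but no fixed number of steps makes them robust.

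**Proposition 1.** *For every $N\ge1$ there are a single-input plant with $n=d=N+1$ and a stabilizing $K_0$ such that, for $W=I$, none of the iterates $K_1,\dots,K_N$ gives a mean-square stable loop with the exact state $y_k=x_k$.*

*Proof.* Let $Ae_i=e_{i+1}$ for $i<n$, $Ae_n=0$, $B=e_1$, $\bar A=0$ and $\bar B=\sigma e_1$. Since $A^d=0$, we have $\mathcal N_K=0$. Thus $K$ is stabilizing exactly when $A-BK$ is Schur, which holds for all small $K$. Equation (10) gives $P^0=\operatorname{diag}\{n,n-1,\dots,1\}$, and this matrix satisfies $P^0=A'P^0A+I$ and $B'P^0A=0$. Substitution in (11) gives

$$P^d=P^0+(1+n+\sigma^2n)\Delta_K,\qquad \Delta_K=\sum_{t\ge0}\big((A-BK)^t\big)'K'K(A-BK)^t.$$

The update is therefore $K\mapsto B'\Delta_KA/(1+B'\Delta_KB)$, independently of $\sigma$. For $K=(a_1,\dots,a_n)$ near zero, its $l$th entry is $\sum_{i=1}^{n-l}a_ia_{i+l}+O(|K|^3)$.

Take $K_0=\varepsilon(1,\dots,1)$. By induction, $K_j=\varepsilon^{2^j}(c_j+O(\varepsilon))$ for $j<n$, where the first $n-j$ entries of $c_j$ are positive and the others vanish. Fix $\varepsilon$ so small that $K_0,\dots,K_N$ are nonzero and stabilizing. Controllability of $(A-BK_j,B)$ gives $b_j:=B'\Delta_{K_j}B>0$.

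Suppose that the exact-state loop with gain $K_j$ is stable, and start it at $x_0=B$. The matrix $Y=\sum_k\mathsf E[x_kx_k']$ satisfies

$$Y=(A-BK_j)Y(A-BK_j)'+(1+\sigma^2K_jYK_j')BB'.$$

Hence $K_jYK_j'=(1+\sigma^2K_jYK_j')b_j$, which requires $\sigma^2b_j<1$. It suffices to choose $\sigma^2>\max_{1\le j\le N}1/b_j$. ∎

Our modification uses a classical fact [17]. Let $(A,B)$ be stabilizable and $H>0$. There is a unique triple $(Z,\Upsilon,K)$ with $Z$ symmetric, $\Upsilon>0$, $A-BK$ Schur and

$$H+G'ZG=\operatorname{diag}\{Z,0\}+C_K'\Upsilon C_K.\tag{25}$$

This is the standard discrete-time Riccati equation. The triple depends smoothly on $H$, and $Z>0$. For the plant without noise or delay, $K$ minimizes $\sum_k\|z_k\|_H^2$, and the minimum is $x_0'Zx_0$.

**Theorem 3.** *Let $W>0$ and $K_0\in\mathcal S_d$. For $j\ge0$, put $X_j=X(K_j)$, and let $K_{j+1}$ be the gain in (25) for $H_j=W+\bar G'X_j\bar G$. The iteration is well defined and has the following properties.*

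1. *$K_{j+1}$ is an optimal gain of (1) for some weight $W_j\ge W$. In particular, it is robust.*
2. *For the same $\mathcal F_{-1}$-measurable initial data, every improved loop with gain $K_{j+1}$ has $J_W\le J_W(K_j)$.*
3. *$K_j$ converges to the unique optimal gain $K^*$ for $W$, and $X_j$ decreases to $X^*=X(K^*)$. For some constant $c$,*

$$0\le X_j-X^*\le\mathcal N_{K^*}^{\,j}(X_0-X^*),\qquad \|X_{j+1}-X^*\|\le c\,\|X_j-X^*\|^2.$$

*Proof.* The pair $(A,B)$ is stabilizable by Lemma 1. For $X\ge0$, let $(Z,\Upsilon,K[X])$ solve (25) with $H=W+\bar G'X\bar G$, and put $\mathcal R(X)=\Phi_{K[X]}(H)$. The upper left block of (25) gives, with $K=K[X]$,

$$\mathcal R(X)=\sum_{i=0}^{d-1}(A^i)'H_{xx}A^i+(A^d)'ZA^d=Z+\sum_{i=0}^{d-1}(A^i)'K'\Upsilon KA^i.$$

Comparing with (15), we find

$$\mathcal W_{K[X]}(Z,\Upsilon)=W+\bar G'\big(X-\mathcal R(X)\big)\bar G.\tag{26}$$

The minimizing property of $K[X]$ also gives

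$$\mathcal R(X)\le\Phi_F(W)+\mathcal N_F(X)\quad\text{whenever }A-BF\text{ is Schur}.\tag{27}$$

Assume $K_j\in\mathcal S_d$. By (12) and (27), $\mathcal R(X_j)\le X_j$. By (26), $K_{j+1}$ is optimal for

$$W_j=W+\bar G'\big(X_j-\mathcal R(X_j)\big)\bar G\ge W.$$

Lemma 3 makes it robust, hence stabilizing. This proves 1) by induction.

Next, $W_j+\bar G'\mathcal R(X_j)\bar G=H_j$ and $\Phi_{K_{j+1}}(H_j)=\mathcal R(X_j)$. So the matrix $H$ in (13) equals $H_j$ for both pairs $(K_j,W)$ and $(K_{j+1},W_j)$. The two noise-free trajectories in (13) coincide until the feedback starts at time $d$, and from then on $K_{j+1}$ minimizes the $H_j$-cost. Thus $J_{W_j}(K_{j+1})\le J_W(K_j)$. In an improved loop with gain $K_{j+1}$, Lemma 3 gives $J_W\le J_{W_j}\le J_{W_j}(K_{j+1})$. This proves 2).

The order-preserving map $X\mapsto\Phi_{K_{j+1}}(W)+\mathcal N_{K_{j+1}}(X)$ sends $X_j$ to $\mathcal R(X_j)\le X_j$, and its iterates converge to $X_{j+1}$. Therefore

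$$0\le X_{j+1}\le\mathcal R(X_j)\le X_j.$$

So $X_j$ decreases to a fixed point $X^*$ of the continuous map $\mathcal R$, and $K_j\to K^*:=K[X^*]$. By (26), $K^*$ is optimal for $W$, and (12) gives $X^*=X(K^*)$. Taking $F=K^*$ in (27) yields $X_{j+1}-X^*\le\mathcal N_{K^*}(X_j-X^*)$, and hence the first estimate.

Iterating (27) shows that any fixed point $X\ge0$ of $\mathcal R$ satisfies $X\le X(F)$ for all $F\in\mathcal S_d$. Now let $K$ be any optimal gain for $W$, with $X$ as in (3). Then $A-BK$ is Schur and (25) holds for $H=W+\bar G'X\bar G$. Hence $K=K[X]$ and $X=\mathcal R(X)=X(K)$. Both $X$ and $X^*$ are thus the least value of $X(\cdot)$, so $X=X^*$ and $K=K^*$.

Finally, $X(\cdot)$ is smooth on the open set $\mathcal S_d$ and attains its least value at $K^*$, so its derivative vanishes there. Since $K[\cdot]$ is smooth,

$$\|X_{j+1}-X^*\|=O\big(\|K[X_j]-K[X^*]\|^2\big)=O\big(\|X_j-X^*\|^2\big).$$

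This completes the proof. ∎

**Remark 4.** The iteration is Newton's method for $X=\mathcal R(X)$. The convergence argument follows the familiar pattern for concave Riccati operators [16], [18]. Properties 1) and 2) are the reason for choosing this update.

### B. Algorithm with Unknown Noise Matrices

In the learning problem of [1], $A$ and $B$ are known, while $\bar A$ and $\bar B$ are not. The two matrices in (24) are estimated from data. They also determine the new update.

To see this, put $\hat H_j=H_j+G'P_j^dG-\operatorname{diag}\{P_j^d,0\}$. Its lower blocks are $\hat M_j$ and $\hat\Upsilon_j$, and (11) says that $T_{K_j}'\hat H_jT_{K_j}=0$. Hence

$$\hat H_j=\begin{bmatrix}K_j'\hat M_j+\hat M_j'K_j-K_j'\hat\Upsilon_jK_j&\hat M_j'\\ \hat M_j&\hat\Upsilon_j\end{bmatrix}.\tag{28}$$

Replacing $H_j$ by $\hat H_j$ in (25) replaces $Z$ by $Z-P_j^d$, and leaves $\Upsilon$ and $K$ unchanged. This leads to the following procedure.

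**Algorithm 1 (robust policy iteration).**

1. Choose a stabilizing $K_0$ and set $j=0$.
2. Evaluate the policy $K_j$ to obtain $\hat\Upsilon_j$ and $\hat M_j$.
3. Form (28), and take $K_{j+1}$ from the stabilizing solution of (25) with $H=\hat H_j$.
4. Increase $j$ by one and return to 2), or stop and use the latest gain.

With exact evaluation, Theorem 3 applies, so the procedure returns a robust gain whenever it is stopped. We do not analyze the statistical error of step 2).

## IV. Numerical Example

Take $n=m=d=1$ and

$$A=\sqrt2,\qquad B=1,\qquad\bar A=0,\qquad\bar B=0.6.$$

By Lemma 1, $K$ is stabilizing exactly when $(\sqrt2-K)^2+0.72K^2<1$. The exact-state loop is stable when $(\sqrt2-K)^2+0.36K^2<1$, that is, when $|1/K-\sqrt2|<0.8$.

By the proof of Lemma 4, a gain in this last interval fails to be robust exactly when some $F$ satisfies

$$(\sqrt2-F)^2+0.36F^2=1,\qquad (K-F)^2\le0.36K^2F^2.$$

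These conditions mean that $1/F=\sqrt2\pm0.8$ and $|1/K-1/F|\le0.6$. Consequently,

$$\mathcal S_1=\{K:|1/K-\sqrt2|<\sqrt{0.28}\}\approx(0.51,\,1.13),$$

$$\mathcal O_1=\{K:|1/K-\sqrt2|<0.2\}\approx(0.62,\,0.82).$$

Consider $K=1/(\sqrt2+0.5)\approx0.522$, which is stable with both the predictor and the exact state. Put $F=1/(\sqrt2+0.9)$, and use the sensor $y_k=(F/K)x_k\approx0.827x_k$ from time zero, with $x_0=1$. Then

$$\mathsf Ex_k^2=\lambda^k,\qquad\lambda=1+0.17F^2\approx1.032,$$

$$\frac{\mathsf E(x_k-y_k)^2}{\mathsf E\tilde x_k^2}=\frac{0.16F^2\lambda^k}{0.36F^2\lambda^{k-1}}\approx0.459,\qquad k\ge1.$$

At every step this sensor has less than half the mean-square error of the predictor, and yet the second moment of the state grows exponentially.

Starting from this gain with $W=I$, Algorithm 1 gives $K_1\approx0.713$, $K_2\approx0.767$ and $K_3\approx0.769$. All three lie in $\mathcal O_1$, and $K^*\approx0.769$.

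The example also shows that Theorem 1 needs the cross term. If $S=0$, then (2) and (4) give $Q=Z(\sqrt2K-1)$, so $Q>0$ forces $K>1/\sqrt2$. The robust gains below $1/\sqrt2$ are therefore optimal only for weights with $S\ne0$.

## V. Conclusion

For system (1), a predictor gain tolerates every estimate that is at least as accurate as the predictor exactly when it is optimal for some positive definite weight, with a cross term allowed. For almost every stabilizable single-input plant, this is strictly stronger than being stabilizing, and it carries a decay rate independent of the weight. Replacing the greedy step of policy iteration by a standard Riccati equation makes every exactly evaluated update robust. We have not settled whether a deterministic linear sensor suffices in Lemma 4 when $m>1$, or how many samples keep the learned gains inside $\mathcal O_d$.
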